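# Optimal compressed sensing of Banach-valued vectors

Claude

*Autonomous unpublished manuscript*

**Abstract.** Sparse vectors with entries in a normed space occur in joint sparse recovery and in the approximation of parametric PDEs. For entries in a Hilbert space, $m\asymp s\log(eN/s)$ measurements suffice to recover every $s$-sparse vector of length $N$ by $\ell^1$-minimization. For general Banach spaces, the known guarantees require $m\gtrsim s^2$, and it has been open whether this quadratic bottleneck can be removed. We settle this question. We first show that the bottleneck is real for standard random matrices. For Gaussian matrices and entries in $\ell^q$, $2\le q\le\infty$, the sample complexity has exact order $\min\{N,\,s^{2-2/q}+s\log(eN/s)\}$. We then construct a single binary matrix with $O(s\log(eN/s))$ rows that gives the optimal $\ell^p$ error bounds, $1\le p<2$, in every Banach space. At $p=2$ it loses a factor $\sqrt{\log s}$, and no matrix avoids this loss when $m\asymp N$. Thus Kashin's theorem fails for $\ell^q$-valued vectors, $q>2$, by exactly $\sqrt{\log N}$. Finally, we deduce that the largest minimum Gaussian-channel pseudo-weight of a parity-check matrix of fixed positive design rate has order $N/\log N$.

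## 1 Introduction

Many recovery problems concern a sparse vector whose entries are not numbers. In joint sparse recovery, the entries are the rows of a matrix. In parametric PDEs, they are the polynomial coefficients of a solution map, and they belong to the solution space. In either case we have a Banach space $Y$, a matrix $A\in\mathbb R^{m\times N}$ and data
$$b=Ax\in Y^m,\qquad x=(x_j)_{j=1}^N\in Y^N,$$
where $x$ is close to a vector with $s$ nonzero entries. The standard estimator solves
$$\min_{z\in Y^N}\ \sum_{j=1}^N\|z_j\|_Y\quad\text{subject to}\quad Az=b.\tag{1.1}$$

When $Y$ is a Hilbert space, the scalar theory carries over and $m\asymp s\log(eN/s)$ Gaussian measurements suffice. For arbitrary $Y$, the published guarantees known to us need at least order $s^2$ measurements. Adcock, Brugiapaglia, Dexter and Moraga [1] left open whether this loss can be removed. We determine when it can.

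### 1.1 Contributions

1. (Theorem 4.1) The quadratic bottleneck is real for subgaussian matrices and, up to logarithms, for subsampled Hadamard matrices. It affects every stable decoder, not only (1.1).
2. (Theorem 3.1, Corollary 4.2) We find the exact order of the Gaussian sample complexity for every $\ell^q$ space of finite or infinite dimension.
3. (Theorem 3.2) A multiscale binary matrix removes the bottleneck in all Banach spaces at once, with optimal $\ell^p$ error bounds for $p<2$.
4. (Theorem 4.3) At $p=2$ a logarithmic loss remains for every matrix. Our upper and lower bounds match in the proportional regime.
5. (Corollary 5.1) We determine the optimal growth of the minimum pseudo-weight that governs linear programming decoding on the Gaussian channel.

The following table gives the resulting orders for $Y=\ell^q$, with numbers of measurements capped at $N$. The column $q\le2$ follows from the scalar theory.

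| | $1\le q\le2$ | $2<q\le\infty$ |
|---|---|---|
| Measurements, Gaussian matrix | $s\log(eN/s)$ | $s^{2-2/q}+s\log(eN/s)$ |
| Measurements, best matrix | $s\log(eN/s)$ | $s\log(eN/s)$ |
| Best $\ell^2/\ell^1$ distortion of the kernel, $m=\lfloor N/2\rfloor$ | $1$ | $\sqrt{\log N}$ |

### 1.2 Relation to previous work

Tropp [22] studied (1.1) with the maximum norm, and Chen and Huo [6] allowed arbitrary norms. Their coherence conditions require $m\gtrsim s^2$. Van den Berg and Friedlander [5] characterized uniform recovery by a null space property. For Euclidean norms this property is equivalent to the scalar one [9, 17], and Hilbert-valued recovery was developed for PDEs in [7]. In [1] the scalar property is transferred to any Banach space at the cost of a factor $\sqrt s$ in its constant, which again leads to quadratic scaling. The closest negative result we know is that of Negahban and Wainwright [21]. They showed that, for two regression tasks, the maximum norm can perform worse than separate recovery. Recent sharp results on random sections [11] do not apply here, since the kernel of $A$ in $Y^N$ is not a uniformly random subspace.

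Our starting point is the work of Adcock, Dexter and Moraga [2] on operator learning. They observe that scalar inequalities for a sampling matrix transfer to every Banach space without loss if one uses the weak (Pettis) norm in place of the strong (Bochner) norm. They also obtain lower bounds from flat null vectors of subgaussian blocks. Their method bypasses (1.1) and does not examine its sample complexity.

We combine these two ideas and use the first in the opposite direction. Flat scalar solutions lift to a $Y$-valued solution whose cost in (1.1) is a *Pettis* norm, whereas the sparse solution pays its *Bochner* norm. The gap between these norms produces the bottleneck.

Several other ingredients have earlier sources.

- The flat solutions are Kashin representations in the sense of [19].
- The expander argument of [4] uses only the triangle inequality. It already yields the case $p=1$ of Theorem 3.2, and we claim no new method for that case.
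- Stacking expanders of different degrees comes from [12], and scalar $\ell^p$ bounds for sparse random matrices appear in [13].
- The heavy-tailed weights behind Theorem 4.3 are a known way to embed $\ell^2$ into $L^1(\ell^\infty)$; see [3, 16].
- The link between null vectors and pseudo-codewords is developed in [8].

## 2 Notation, setup and examples

### 2.1 Notation

All Banach spaces are real and nonzero. The Bochner and Pettis norms of $x\in Y^N$ are
$$\|x\|_p=\Big(\sum_j\|x_j\|_Y^p\Big)^{1/p},\qquad \|x\|_{p,\mathrm w}=\sup_{\|y^*\|\le1}\Big(\sum_j|y^*(x_j)|^p\Big)^{1/p}.$$
We have $\|x\|_\infty\le\|x\|_{p,\mathrm w}\le\|x\|_p$ and, by duality,
$$\|x\|_{1,\mathrm w}=\max_{|t_j|\le1}\Big\|\sum_jt_jx_j\Big\|_Y.\tag{2.1}$$
For $S\subseteq[N]$, we write $x_S$ for the restriction of $x$ to $S$ and $A_S$ for the corresponding column submatrix. Set $\sigma_s(x)=\min_{|S|\le s}\|x_{S^c}\|_1$ and $\ker_YA=\{v\in Y^N:Av=0\}$. For matrices, $\|\cdot\|$ and $\|\cdot\|_F$ denote the spectral and Frobenius norms. The space $\ell^q_r$ has dimension $r\in\mathbb N\cup\{\infty\}$. Constants $c,C$, and those hidden in $\lesssim$, are universal unless stated otherwise.

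### 2.2 Setup

We say that $A$ has the *null space property* (NSP) of order $s$ over $Y$ if
$$\|v_S\|_1\le\tfrac14\|v\|_1\qquad\text{for all }v\in\ker_YA,\ |S|\le s.$$
In that case, every $\hat x$ with $A\hat x=Ax$ and $\|\hat x\|_1\le\|x\|_1$, and in particular every minimizer of (1.1), satisfies
$$\|x-\hat x\|_1\le4\sigma_s(x).\tag{2.2}$$
To see this, let $v=\hat x-x$ and let $S$ attain $\sigma_s(x)$. The triangle inequality gives $\|v_{S^c}\|_1-\|v_S\|_1\le2\sigma_s(x)$, and the left side is at least $\|v\|_1/2$.

Two parameters of $Y$ enter our results. The first is the normalized gap between the Bochner and Pettis norms,
$$g_s(Y)=\sup\Big\{\frac{\|y\|_1}{\sqrt d\,\|y\|_{1,\mathrm w}}:1\le d\le s,\ 0\ne y\in Y^d\Big\}.$$
The second, $d_s(Y)$, is the supremum of the Banach–Mazur distances to Euclidean space over subspaces of $Y$ of dimension at most $s$. Averaging over signs in (2.1) and applying John's theorem gives $1\le g_s(Y)\le d_s(Y)\le\sqrt s$.

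**Example 2.1 ($\ell^q$ and $L^q$ spaces).** Let $2\le q\le\infty$. Every $d$-dimensional subspace of $L^q$ is within distance $d^{1/2-1/q}$ of Euclidean space [18]. Testing $g_s$ on the unit vector basis therefore gives
$$g_s(\ell^q_r)=d_s(\ell^q_r)=\min\{r,s\}^{1/2-1/q}.$$
The same holds for infinite-dimensional $L^q$, with $r=\infty$. For $1\le q\le2$, these spaces embed isometrically into $L^1$.

**Remark 2.2 (Direct lifting).** Suppose that $\|u\|_2\le\kappa\|u\|_1$ for all $u\in\ker_{\mathbb R}A$, and let $v\in\ker_YA$. Applying this to $y^*(v)$, as in [2], gives
$$\|v\|_\infty\le\|v\|_{2,\mathrm w}\le\kappa\|v\|_1.$$
Hence the NSP holds when $s\kappa\le1/4$. Since $\kappa\gtrsim m^{-1/2}$ for $m\le N/2$, this argument needs $m\gtrsim s^2$.

In function spaces one can instead apply the scalar bound pointwise and use Minkowski's inequality. This gives $\|v\|_q\le\kappa\|v\|_1$ for $Y=L^q$, $q\ge2$, and $\|v\|_2\le\kappa\|v\|_1$ for $Y\subseteq L^1$.

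## 3 Main results I: upper bounds

We begin with Gaussian matrices, by which we mean matrices with independent $\mathcal N(0,1/m)$ entries. All proofs are in the appendices.

**Theorem 3.1 (Gaussian matrices).** *Let $1\le s\le N$, $0<\epsilon<1$, $L=s\log(eN/s)+\log(2/\epsilon)$ and $m\ge32L$. With probability at least $1-\epsilon$, a Gaussian matrix $A$ satisfies*
$$\|v_S\|_1\le\frac{8\,d_s(Y)\sqrt s+4\sqrt L}{\sqrt m}\,\|v\|_1$$
*for every Banach space $Y$, every $v\in\ker_YA$ and every $|S|\le s$. If $Y$ embeds isometrically into $L^1$, then $d_s(Y)$ may be replaced by $1$.*

Thus $m\ge C(s^2+L)$ suffices in every Banach space. The logarithm does not multiply the quadratic term, as it does in coherence bounds. With a different matrix, the quadratic term disappears.

**Theorem 3.2 (One matrix for all Banach spaces).** *For all $1\le s\le N$ there is a matrix $A\in\{0,1\}^{m\times N}$ with $m\lesssim s\log(eN/s)$ such that the following holds for every Banach space $Y$. The matrix has the NSP of order $s$ over $Y$, and every $v\in\ker_YA$ satisfies*
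$$\|v\|_p\le C_p\,s^{1/p-1}\|v\|_1\quad(1\le p<2),\qquad \|v\|_2\lesssim\sqrt{\frac{\log(es)}s}\,\|v\|_1.$$
*Consequently, every minimizer $\hat x$ of (1.1) satisfies*
$$\|x-\hat x\|_p\le4C_p\,\frac{\sigma_s(x)}{s^{1-1/p}}\quad(1\le p<2),\qquad\|x-\hat x\|_2\lesssim\sqrt{\log(es)}\,\frac{\sigma_s(x)}{\sqrt s}.$$

For $p<2$ these are the classical scalar bounds, with the same number of measurements. That number is already optimal for $Y=\mathbb R$ [10, Chs. 10–11]. Neither the matrix nor the constants depend on $Y$. Theorem 4.3 addresses the extra factor at $p=2$.

## 4 Main results II: lower bounds

Our first lower bound applies to any well-conditioned matrix with an upper restricted isometry bound.

**Theorem 4.1 (The quadratic bottleneck).** *In each case below, for every Banach space $Y$ there are a nonzero $s$-sparse $x\in Y^N$ and a vector $z\in Y^N$ with*
$$Az=Ax,\qquad\|z\|_1\le\theta\|x\|_1.$$

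*(a) Let $N\ge32m$ and $1\le s,k\le N$. Suppose that $\|A_T\|\le2$ whenever $|T|\le k$, and that $\|A^\top u\|_2\ge\frac12\sqrt{N/m}\,\|u\|_2$ for all $u\in\mathbb R^m$. Then one may take*
$$\theta=\frac{46\,m}{g_s(Y)\sqrt{sk}}.$$

*(b) Let $\sqrt m\,A$ have i.i.d. subgaussian entries with mean zero and variance one, and let $s\le m\le N/C$. With probability at least $1-2e^{-cm}$, one may take $\theta=C\sqrt{m/s}\,/g_s(Y)$. Here $c$ and $C$ depend only on the subgaussian norm.*

*(c) Let $\sqrt m\,A$ consist of a uniformly random set of $m\le N/32$ rows of an $N\times N$ Hadamard matrix, and let $s\le N$. With probability at least $1-N^{-\log^3N}$, one may take $\theta=C\log^2(N)\sqrt{m/s}\,/g_s(Y)$.*

If $\theta<1$, then (1.1) does not recover $x$. More generally, suppose that a decoder $\Delta$ satisfies $\|x'-\Delta(Ax')\|_1\le K\sigma_s(x')$ for all $x'$. Then $\Delta(Az)=x$, so $\|z-x\|_1\le K\|z\|_1$ and $K\ge1/\theta-1$. In case (b), stable recovery therefore requires
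$$m\gtrsim s\,g_s(Y)^2/(K+1)^2.$$
For fixed $K$, this is of order $s^2$ when $Y=\ell^\infty$. It is of order $s^{3/2}$ for the space $L^4$, which appears in the mixed PDE formulations of [2].

Part (b) also shows that the factor $\sqrt s$ in the transfer argument of [1] is sharp. Take a Gaussian matrix with $N=Cm$, and let $s$ be a large constant multiple of $\sqrt m$. Its scalar null vectors satisfy $\|u\|_2\lesssim m^{-1/2}\|u\|_1$ with high probability [10, Ch. 10], so $\|u_S\|_1\lesssim s^{-1/2}\|u\|_1$ for $|S|\le s$. Yet recovery over $\ell^\infty$ fails.

**Corollary 4.2 (Gaussian sample complexity).** *Let $Y=\ell^q_r$, where $1\le q\le\infty$, let $2\le s\le N$, and set*
$$m^*=s\min\{r,s\}^{\max\{0,\,1-2/q\}}+s\log(eN/s).$$
*For Gaussian $A$, each of the following holds with probability at least $1-2e^{-cm}$.*

1. *If $m\ge Cm^*$, then $A$ has the NSP of order $s$ over $Y$.*
2. *If $m\le c\min\{m^*,N\}$, then some $s$-sparse $x$ is not the unique minimizer of (1.1).*

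We next consider arbitrary matrices. Kashin's theorem [14] provides $A\in\mathbb R^{\lfloor N/2\rfloor\times N}$ whose scalar null vectors all have bounded *distortion* $\sqrt N\|v\|_2/\|v\|_1$. This has no analogue over $\ell^q$ when $q>2$.

**Theorem 4.3 (Failure of Kashin's theorem).** *Let $2<q\le\infty$, $0<\delta<1$ and $1\le m\le(1-\delta)N$. For every $A\in\mathbb R^{m\times N}$ there is a nonzero $v\in\ker_{\ell^q}A$ with*
$$\|v\|_2\ge c(q,\delta)\sqrt{\frac{\log(em)}m}\,\|v\|_1.$$

Combine this with Theorem 3.2 for $s=\lfloor cN\rfloor$. It follows that the least distortion over $\ell^q$ at $m=\lfloor N/2\rfloor$ has order exactly $\sqrt{\log N}$. The same conclusion holds for every Banach space that fails cotype $q_0$ for some $q_0>2$, since such a space contains the spaces $\ell^q_r$ uniformly for some $q>2$ [20].

## 5 An application to linear programming decoding

Identify each row of $A\in\{0,1\}^{m\times N}$ with its support $R\subseteq[N]$. The *fundamental cone* of $A$ is
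$$\mathcal K(A)=\Big\{\pi\in[0,\infty)^N:\ \pi_i\le\sum_{j\in R\setminus\{i\}}\pi_j\ \text{ for all rows }R\text{ and all }i\in R\Big\}.$$
By the triangle inequality,
$$v\in\ker_YA\quad\Longrightarrow\quad(\|v_j\|_Y)_{j=1}^N\in\mathcal K(A).\tag{5.1}$$

Now view $A$ as a parity-check matrix. For linear programming decoding on the Gaussian channel, the role of minimum distance is played by the minimum pseudo-weight
$$w_{\min}(A)=\min_{0\ne\pi\in\mathcal K(A)}\|\pi\|_1^2/\|\pi\|_2^2.$$
Koetter and Vontobel [15] showed that it grows sublinearly for regular low-density codes. Our results determine the optimal growth with no restriction on degrees.

**Corollary 5.1 (Optimal pseudo-weight).** *Fix $0<\delta<1$. As $N\to\infty$, the maximum of $w_{\min}(A)$ over binary matrices with $N$ columns and at most $(1-\delta)N$ rows has order $N/\log N$, with constants depending only on $\delta$.*

## 6 Conclusions and limitations

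The quadratic bottleneck for Banach-valued recovery depends on the measurements. It is unavoidable for standard random matrices, and a multiscale binary design removes it. For $\ell^2$ error bounds, a logarithmic obstruction persists for every design.

Three limitations remain. First, our $\ell^2$ bounds match only when $m\asymp N$. For $N\gg m$, Theorems 3.2 and 4.3 differ by a factor of order at most $\sqrt{\log(eN/m)}$. Second, we do not determine the Gaussian sample complexity of every Banach space. The bounds can differ when $g_s(Y)\ll d_s(Y)$, as for Schatten classes of index below $2$. Third, Theorem 3.2 assumes exact data and freedom to choose the matrix. It does not address the question raised in [2] about rates for learning holomorphic operators from random samples.

## A Overview of the proofs

For Theorem 3.1, we split each interaction between two blocks of columns into a part with small spectral norm and a part with small Frobenius norm. Only the first depends on the geometry of $Y$, and only the second pays for the union bound.

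For Theorem 3.2, we stack random sparse matrices with geometrically increasing degrees. Each large entry of a null vector is tested at a degree matched to its size. Every row containing that entry must contain comparable mass elsewhere. A single collision estimate limits this mass over all scales together.

For Theorem 4.1, we solve scalar systems with flat vectors and combine the solutions using (2.1). For Theorem 4.3, we combine the columns of the projection onto the kernel using heavy-tailed random weights.

## B Proof of Theorem 3.1

*Step 1: A uniform decomposition.* For $|S|=s$, the Gaussian singular value bound [10, §9.3] states that
$$\mathbb P\big(\sigma_{\min}(A_S)<1-\sqrt{s/m}-t\big)\le e^{-mt^2/2}.$$
Take $t=1/4$. Since $m\ge32L\ge32s$, a union bound gives $\sigma_{\min}(A_S)\ge1/2$ for all such $S$, except with probability $\epsilon/2$.

Fix $S$ and a disjoint set $T$ with $1\le|T|\le s$. Let $A_S=Q\Sigma V^\top$ be a thin singular value decomposition. Conditionally on $A_S$, the matrix $G=\sqrt m\,Q^\top A_T$ is standard Gaussian of size $s\times|T|$. Since $\mathbb E\|G\|\le2\sqrt s$, the set $\{\|G\|\le4\sqrt s\}$ has Gaussian measure at least $1/2$. By the Gaussian isoperimetric inequality, $G$ lies within Frobenius distance $2\sqrt L$ of this set, except with probability $e^{-2L}$.

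There are at most $(eN/s)^{2s}$ pairs $(S,T)$, and $A_S^\dagger A_T=m^{-1/2}V\Sigma^{-1}G$. Hence, with probability at least $1-\epsilon$, every pair satisfies
$$A_S^\dagger A_T=M_1+M_2,\qquad\|M_1\|\le8\sqrt{s/m},\qquad\|M_2\|_F\le4\sqrt{L/m}.$$

*Step 2: Lifting to $Y$.* The entries of $z\in Y^T$ span a space of dimension at most $s$. Passing to a Euclidean norm on this space gives $\|M_1z\|_2\le d_s(Y)\|M_1\|\|z\|_2$. The Cauchy–Schwarz inequality in each row gives $\|M_2z\|_2\le\|M_2\|_F\|z\|_2$. Therefore
$$\|A_S^\dagger A_Tz\|_2\le\gamma\|z\|_2,\qquad\gamma=\frac{8d_s(Y)\sqrt s+4\sqrt L}{\sqrt m}.$$

*Step 3: Conclusion.* Let $v\in\ker_YA$. Order its entries by decreasing norm and split them into consecutive blocks $S,T_1,T_2,\ldots$ of size $s$, the last possibly smaller. Each entry of a block $T_i$ is bounded in norm by the average over the preceding block, so $\sum_i\|v_{T_i}\|_2\le\|v\|_1/\sqrt s$. Since $v_S=-\sum_iA_S^\dagger A_{T_i}v_{T_i}$, we obtain
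$$\|v_S\|_1\le\sqrt s\,\|v_S\|_2\le\gamma\|v\|_1.$$
This $S$ maximizes the left side among sets of size at most $s$. If $Y\subseteq L^1$, apply the case $Y=\mathbb R$ pointwise, for a fixed set, and integrate. ∎

## C Proof of Theorem 3.2

We prove the following statement about the fundamental cone.

**Proposition C.1.** *For all integers $1\le n\le N$ there is $A\in\{0,1\}^{m\times N}$ with $m\lesssim n\log(eN/n)$ such that every $\pi\in\mathcal K(A)$ satisfies*
$$\|\pi\|_p\le C_p\,n^{1/p-1}\|\pi\|_1\quad(1\le p<2),\qquad\|\pi\|_2\lesssim\sqrt{\log(en)/n}\,\|\pi\|_1.$$

Theorem 3.2 follows from this and (5.1) by taking $n=C's$ for a large integer constant $C'$. Indeed, for $|S|\le s$,
$$\|v_S\|_1\le s^{1/3}\|v\|_{3/2}\le C_{3/2}(s/n)^{1/3}\|v\|_1\le\tfrac14\|v\|_1.$$
If $C's>N$, take the identity matrix instead.

### C.1 Construction

Set $\lambda=\lceil10\log(eN/n)\rceil\ge10$ and $J=\lceil\log_2n\rceil$. For $l\ge0$, let
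$$\omega_l=\min\{(l+1)^2,J+1\},\qquad D_l=\lambda2^l,\qquad m_l=\lceil256\lambda n/\omega_l\rceil.$$
The matrix has levels $l=0,\ldots,J$, and level $l$ has $m_l$ rows. At that level, each column makes $D_l$ independent uniform picks among the rows and has a $1$ in every row it picks. Since $\sum_{l\le J}1/\omega_l\le3$, the total number of rows is at most $768\lambda n+J+1\lesssim n\log(eN/n)$.

Let $\Gamma_l(S)$ be the set of level-$l$ rows that meet $S$. Call a family $\mathbf S=(S_l)_{l\ge0}$ of subsets of $[N]$ *admissible* if its weighted cardinality satisfies
$$w(\mathbf S):=\sum_l4^l\omega_l|S_l|\le n.$$
The sets need not be disjoint. Admissibility forces $S_l=\emptyset$ for $l>J$. Finally, let
$$\Phi(\tau)=\max\{\tau,\ n^{2/5}\tau^{3/5}\}.$$

### C.2 Expansion and collisions

**Lemma C.2.** *With positive probability, every admissible family $\mathbf S$ satisfies*
$$|\Gamma_l(S_l)|\ge\tfrac12D_l|S_l|\qquad\text{for all }l,\tag{C.1}$$
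$$\sum_l\sum_{R\in\Gamma_l(S_l)}(|R\cap T|-1)_+\le8\lambda\,\Phi(|T|)\qquad\text{for all }T\subseteq[N].\tag{C.2}$$

*Proof. Step 1: Expansion.* Fix $l$ and a set of size $\sigma\ge1$ with $a:=n/(4^l\omega_l\sigma)\ge1$. Reveal its $D_l\sigma$ picks in turn. Each lands in a previously hit row with conditional probability at most $D_l\sigma/m_l\le(256\,a2^l)^{-1}$. If (C.1) fails, more than half of the picks do so. Since $D_l\ge\lambda\ge10$, this has probability at most
$$2^{D_l\sigma}(256\,a2^l)^{-D_l\sigma/2}\le\big(8^{-\lambda}(a2^l)^{-5}\big)^\sigma.$$
As $\omega_l\le4^l$, there are at most $(eN/\sigma)^\sigma\le(e^\lambda a16^l)^\sigma$ such sets. The product of these two bounds is at most $2^{-(10+l)\sigma}$. Summing over $\sigma$ and $l$ shows that (C.1) fails with probability at most $2^{-8}$.

*Step 2: Collisions at low levels.* Fix $\tau=|T|\ge1$ and put
$$H=\Phi(\tau)/\tau=\max\{1,(n/\tau)^{2/5}\}.$$
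Level $l$ contributes at most $D_l\tau$ to (C.2). Hence the levels with $2^l<H$ contribute at most $2\lambda H\tau$ in total. Call the remaining levels *high*.

*Step 3: Collisions at high levels.* Fix $T$ and the sets $S_l$ at the high levels. At each such level, reveal the picks of $S_l$ first and then those of $T\setminus S_l$. Call a pick by a column of $T$ *bad* if it lands in a row already hit by $S_l$. Let $Z$ be the number of bad picks.

The first pick landing in a row $R\in\Gamma_l(S_l)$ belongs to $S_l$, so $R$ receives at least $|R\cap T|-1$ bad picks. Thus the high levels contribute at most $Z$ to (C.2).

At level $l$, the set $T$ makes $D_l\tau$ picks, and each is bad with conditional probability at most $D_l|S_l|/m_l$. By admissibility,
$$\sum_lD_l\tau\cdot\frac{D_l|S_l|}{m_l}\le\frac{\lambda\tau}{256\,n}\,w(\mathbf S)\le\frac{\lambda\tau}{256}.$$
Successive conditioning gives $\mathbb Ee^Z\le e^{(e-1)\lambda\tau/256}\le e^{\lambda\tau}$. Therefore
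$$\mathbb P(Z>6\lambda H\tau)\le e^{-5\lambda H\tau}.$$

*Step 4: The union bound.* The logarithm of the number of sets $T$ of size $\tau$ is at most
$$\tau\log(eN/\tau)\le\tau\big(\lambda+\tfrac52\log H\big)\le2\lambda H\tau.$$
For real $0<\sigma\le N$, there are at most $(eN/\sigma)^\sigma$ subsets of $[N]$ of size at most $\sigma$. Since $|S_l|\le n4^{-l}$, the logarithm of the number of choices at the high levels is at most
$$\sum_{2^l\ge H}n4^{-l}(\lambda+l\log4)\le\lambda n\sum_{2^l\ge H}2^{-3l/2}\le2\lambda nH^{-3/2}\le2\lambda H\tau.$$
Here we used $\lambda+l\log4\le\lambda2^{l/2}$ and $n\le H^{5/2}\tau$. Hence (C.2) fails with probability at most $\sum_{\tau\ge1}e^{-\lambda\tau}<1/2$. ∎

### C.3 Final arguments

*Proof of Proposition C.1.* Fix a matrix satisfying Lemma C.2. Let $\pi\in\mathcal K(A)$ be nonzero and normalized so that $\|\pi\|_1=n$. Define
$$T_u=\{j:\pi_j>u\},\qquad\tau(u)=|T_u|,\qquad B=\frac1n\int_0^\infty\Phi(\tau(u))\,du.$$
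Note that $1\le B<\infty$. Set $\theta_l=272\,B\,2^l\omega_l$. Since $1\le\omega_{l+1}/\omega_l\le4$, we have $2\theta_l\le\theta_{l+1}\le8\theta_l$.

*Step 1: Admissible families of large entries.* For each nonempty row $R$, the cone inequality at its largest entry gives
$$\max_{j\in R}\pi_j\le\sum_{j\in R}\pi_j-\max_{j\in R}\pi_j=\int_0^\infty(|R\cap T_u|-1)_+\,du.$$
Let $\mathbf S$ be admissible with $S_l\subseteq\{j:\pi_j\ge\theta_l\}$ for all $l$. Sum the last inequality over all $l$ and all $R\in\Gamma_l(S_l)$. By (C.1) and (C.2),
$$136\,\lambda B\,w(\mathbf S)=\sum_l\tfrac12D_l|S_l|\theta_l\le8\lambda nB.$$
Thus every such admissible family satisfies the stronger bound $w(\mathbf S)\le n/17$.

*Step 2: All large entries.* Start from the empty family. Insert the finitely many pairs $(j,l)$ with $\pi_j\ge\theta_l$ one at a time, in order of increasing $l$. Suppose that the current weighted cardinality is $w\le n/17$.

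- If the next pair has $l=0$, the new value is $w+1\le n$, because $w$ is an integer smaller than $n$.
- If $l\ge1$, the pair $(j,l-1)$ is already present. Hence $4^l\omega_l\le16\cdot4^{l-1}\omega_{l-1}\le16w$, and the new value is at most $17w\le n$.

In both cases the enlarged family is admissible, so Step 1 restores the bound $n/17$. By induction,
$$\sum_{l\ge0}4^l\omega_l\,\#\{j:\pi_j\ge\theta_l\}\le n.\tag{C.3}$$

*Step 3: Bounding $B$.* If $\theta_l\le u<\theta_{l+1}$, then (C.3) gives $\tau(u)\le n4^{-l}$, while $u/B\lesssim2^l(l+1)^2$. Consequently, for every $0<\alpha<2$,
$$\tau(u)\le C_\alpha\,n\,(B/u)^\alpha\qquad\text{for }u\ge272B.\tag{C.4}$$
Also, $\tau(u)\le n/u$ for all $u>0$. Let $M\ge272$. Use the latter bound below $MB$, and (C.4) with $\alpha=11/6$ above it. This gives
$$B\le1+\int_0^\infty\big(\tau(u)/n\big)^{3/5}\,du\le1+\tfrac52(MB)^{2/5}+CBM^{-1/10}.$$
Choose a universal $M$ for which the last term is at most $B/2$. It follows that $B\lesssim1$.

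*Step 4: The norm bounds.* Let $1\le p<2$. Applying (C.4) with $\alpha=(p+2)/2$ yields
$$\|\pi\|_p^p=\int_0^\infty pu^{p-1}\tau(u)\,du\le p\theta_0^{p-1}n+\int_{\theta_0}^\infty pu^{p-1}\tau(u)\,du\le C_p'\,n.$$
For $p=2$, the entries below $\theta_0$ contribute at most $\theta_0n\lesssim n$ to $\|\pi\|_2^2$. An entry in $[\theta_l,\theta_{l+1})$ satisfies $\pi_j^2\lesssim4^l\omega_l^2\le(J+1)4^l\omega_l$. Hence (C.3) gives $\|\pi\|_2^2\lesssim(J+1)n$. Since $\|\pi\|_1=n$, both bounds follow. ∎

## D Proofs of Theorem 4.1 and Corollary 4.2

*Proof of Theorem 4.1. Step 1: Flat scalar solutions.* Assume the hypotheses of (a). Let $\|u\|_2=1$ and $h=A^\top u$. The $k$ entries of $h$ of largest modulus have Euclidean norm at most $2$. Every other entry therefore has modulus at most $2/\sqrt k$, and
$$\frac N{4m}\le\|h\|_2^2\le4+\frac2{\sqrt k}\|h\|_1.$$
Since $N\ge32m$, we obtain $\|A^\top u\|_1\ge N\sqrt k/(16m)$. The function $u\mapsto\|A^\top u\|_1$ is the support function of the convex set $A[-1,1]^N$, so this set contains the Euclidean ball of radius $N\sqrt k/(16m)$. In other words, each $b\in\mathbb R^m$ can be written as
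$$b=A\zeta,\qquad\|\zeta\|_\infty\le\frac{16m}{N\sqrt k}\|b\|_2.\tag{D.1}$$

*Step 2: Lifting through the Pettis norm.* Let $d\le s$ and $0\ne y\in Y^d$. Put $a=\lfloor s/d\rfloor\ge s/(2d)$, and choose disjoint sets $I_1,\ldots,I_d\subseteq[N]$ of size $a$. Every column of $A$ has norm at most $2$. By averaging over signs, there is a vector $\xi^{(i)}$ with entries $\pm1$ on $I_i$ and zero elsewhere such that $\|A\xi^{(i)}\|_2\le2\sqrt a$.

Apply (D.1) to $b=A\xi^{(i)}$ to obtain $\zeta^{(i)}$, and set
$$x_j=\sum_{i=1}^d\xi^{(i)}_jy_i,\qquad z_j=\sum_{i=1}^d\zeta^{(i)}_jy_i.$$
Then $x$ is $s$-sparse, $Ax=Az$ and $\|x\|_1=a\|y\|_1$. By (2.1),
$$\|z\|_1\le N\max_i\|\zeta^{(i)}\|_\infty\,\|y\|_{1,\mathrm w}\le32m\sqrt{a/k}\,\|y\|_{1,\mathrm w}.$$
Therefore
$$\frac{\|z\|_1}{\|x\|_1}\le\frac{32\sqrt2\,m}{\sqrt{sk}}\cdot\frac{\sqrt d\,\|y\|_{1,\mathrm w}}{\|y\|_1}.$$
Since $32\sqrt2<46$, choosing $y$ nearly extremal for $g_s(Y)$ proves (a).

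*Step 3: Subgaussian matrices.* Let $G$ be an $n_1\times n_2$ matrix with the entry distribution of $\sqrt m\,A$. By [23, Thm. 4.6.1], with probability at least $1-2e^{-t^2}$, every unit vector $u$ satisfies
$$\big|\,\|Gu\|_2-\sqrt{n_1}\,\big|\le C_0(\sqrt{n_2}+t).$$
Keep only the first $N'=\lceil\max\{32,16C_0^2\}\rceil m$ columns of $A$. Applied to the transpose with $t=\sqrt m$, the estimate gives the lower bound required in (a).

Next apply it to each submatrix of $k=\lfloor c_0m\rfloor$ columns, with $t=\sqrt m/(2C_0)$. For small $c_0$, there are at most $e^{t^2/2}$ such submatrices, and the estimate gives $\|A_T\|\le2$ for all of them. Part (b) follows from (a) by extending $x$ and $z$ by zero. If $k=0$, the probability bound is vacuous for sufficiently small $c$.

*Step 4: Hadamard matrices.* Here $AA^\top=(N/m)I$, and the columns have unit norm. If $m\ge Ck\log^4N$, the restricted isometry constant of order $k$ is at most $1/2$ with probability at least $1-N^{-\log^3N}$ [10, Ch. 12]. Apply (a) with $k=\max\{1,\lfloor m/(C\log^4N)\rfloor\}$. ∎

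*Proof of Corollary 4.2.* The first statement follows from Example 2.1 and Theorem 3.1 with $\epsilon=2e^{-cm}$.

For the second, recall that uniform recovery of scalar $s$-sparse vectors, $s\ge2$, requires both $m\ge s$ and $m\gtrsim s\log(eN/s)$ [10, Ch. 10]. Failure for scalars implies failure over $Y$, by multiplying by a fixed unit vector. This handles the case $s>m$ and the case in which the logarithmic term in $m^*$ is the larger one.

In the remaining case, $q>2$, $s\le m\le cN$ and $m\le2c\,s\,g_s(Y)^2$. For small $c$, Theorem 4.1(b) then gives $\theta<1$. ∎

## E Proofs of Theorem 4.3 and Corollary 5.1

*Proof of Theorem 4.3. Step 1: Setup.* By decreasing $\delta$ and deleting columns, we may assume that $\delta\le1/2$ and $N\le2m$. Let $P$ be the orthogonal projection onto $\ker_{\mathbb R}A$. We have $\operatorname{tr}P\ge\delta N$ and $0\le P_{jj}\le1$. Hence $I=\{j:P_{jj}\ge\delta/2\}$ has size $n\ge\delta N/2$.

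If $\log(en)<5$, then $N$ is bounded in terms of $\delta$, and any nonzero null vector suffices. Assume from now on that $\log(en)\ge5$.

Let $t_1,\ldots,t_N$ be independent with $\mathbb P(t_i>u)=u^{-2}$ for $u\ge1$, and define
$$v_j=(t_iP_{ji})_{i=1}^N\in\ell^q_N.$$
The $i$th scalar component of $v$ is $t_iPe_i$, so $Av=0$.

*Step 2: The $\ell^1$ norm.* Fix $j$ and write $\xi_i=t_i|P_{ji}|$. Then $\mathbb P(\xi_i>u)\le P_{ji}^2/u^2$ for all $u>0$, and $\sum_iP_{ji}^2\le1$. Integrating the tails gives, for $2<q<\infty$,
$$\sum_i\mathbb E\,\xi_i\mathbf 1_{\{\xi_i>1\}}\le2,\qquad\sum_i\mathbb E\,\xi_i^q\mathbf 1_{\{\xi_i\le1\}}\le\int_0^1qu^{q-3}\,du=\frac q{q-2}.$$
By the triangle and Jensen inequalities,
$$\mathbb E\|v_j\|_{\ell^q}\le K_q:=2+\big(q/(q-2)\big)^{1/q}.$$
For $q=\infty$, the same splitting gives $K_\infty=3$. Markov's inequality now yields $\|v\|_1\le2K_qN$ with probability at least $1/2$.

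*Step 3: The $\ell^2$ norm.* Since $\|v_j\|_{\ell^q}\ge t_jP_{jj}$, we have
$$\|v\|_2^2\ge\frac{\delta^2}4W,\qquad W=\sum_{j\in I}\min\{t_j^2,n\}.$$
Each summand has mean $\log(en)$ and second moment $2n-1$. By Chebyshev's inequality,
$$\mathbb P\big(W<\tfrac12n\log(en)\big)\le\frac8{\log^2(en)}<\frac12.$$
Some outcome therefore satisfies both bounds, and for this outcome
$$\frac{\|v\|_2}{\|v\|_1}\ge\frac{\delta\sqrt{n\log(en)/2}}{4K_qN}\ge c(q,\delta)\sqrt{\frac{\log(em)}m}.\qquad∎$$

*Proof of Corollary 5.1.* Theorem 4.3 with $q=\infty$, together with (5.1), gives
$$w_{\min}(A)\le C(\delta)\,\frac m{\log(em)}\le C(\delta)\,\frac N{\log N}.$$
Conversely, apply Proposition C.1 with $n=\lfloor c(\delta)N\rfloor$, where $c(\delta)$ is small enough that the matrix has at most $(1-\delta)N$ rows. This matrix satisfies $w_{\min}(A)\gtrsim n/\log(en)$. ∎
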